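\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\GW}{\mathrm{FNGW}}
\newcommand{\GM}{\mathrm{FNGM}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\title{Recovering Node Matchings from the Fused Network\\ Gromov-Wasserstein Distance with Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fused Network Gromov-Wasserstein (FNGW) distance of Yang, Labeau and d'Alch\'e-Buc compares graphs with node and edge features through couplings of their nodes. Their main theorem identifies the graphs at distance zero. However, it does not say how well two graphs at positive distance can be matched node to node. In this work, we bound the cost of the best bijection between two uniformly weighted graphs of equal size by a multiple of their FNGW distance. For all finite exponents $(p,q)$ and general metric features, the best multiple lies between $4^{-1/p}(1+\sqrt2)^q$ and $7^{1/p}(1+\sqrt2)^q$. It is always smaller than the value $3^q$ given by the triangle inequality. We determine it exactly for Euclidean features when $p=1$ or $q=2$, and for the classical Gromov-Wasserstein distance of every finite order above one. In particular, the factor $2$ recently obtained for unweighted graphs fails for weighted graphs at every exponent above $2$.
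\end{abstract}

\section{Introduction}
The Gromov-Wasserstein (GW) distance \cite{memoli} compares two structured objects by optimizing over couplings of their points. It has been adapted to directed networks \cite{cm}, to node features \cite{fgw}, and, with the FNGW distance of Yang et al.\ \cite{yang}, to edge features in any metric space. The main theorem of that work \cite[Theorem 2.5]{yang} lists the metric properties of FNGW: it is nonnegative and symmetric, obeys a relaxed triangle inequality, and vanishes exactly on weakly isomorphic graphs. Bauer et al.\ \cite{zgw} have since obtained the true triangle inequality for its $q$-th root by viewing it as a $Z$-GW distance, and have studied the geodesics and curvature of such distances \cite{zgw2}.

We strengthen the other substantial part of the theorem, the description of distance zero. In applications such as graph prediction the distance is seldom zero, and one wants to know whether a small value comes from a good bijection between nodes. Optimal couplings may split nodes, so the best bijection can cost more than the distance \cite{mn,vayer}. For simple unlabeled graphs, Pikhurko \cite[Lemma 14]{pik} bounded the loss by a factor $3$. Breitung et al.\ \cite[Theorem 6]{bgg} lowered it to $2$, by showing that the permutations in any Birkhoff decomposition of a coupling are good on average. These are the closest earlier results. They concern entries in $\{0,1\}$, for which the exponents of the distance play no role. For real weights and exponent $2$, a comparison with a constant depending on the number of nodes is used in \cite{knn}. The triangle inequality extends Pikhurko's bound to all features, with constant $3^q$. We regard this extension as known, and we are not aware of a better bound in that generality.

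\paragraph{Summary of contributions:}
\begin{itemize}
\item For arbitrary metric features, we improve on $3^q$ for all finite $(p,q)$ and prove the bound $7^{1/p}(1+\sqrt2)^q$, which is optimal up to a factor $28^{1/p}$. An arbitrary Birkhoff decomposition cannot achieve this, so we build one with controlled pair correlations.
\item For Euclidean features with $p=1$ or $q=2$, and for the network GW distance, we find the optimal constant.
\item We show that for $pq>1$ this constant is already approached by finite metric spaces without features.
\end{itemize}

\paragraph{Notations:}
Throughout, $p,q\in[1,\infty)$, $\alpha,\beta\ge0$, $\alpha+\beta\le1$, and
\[
r=pq,\qquad \rho=1+\sqrt2,\qquad\text{so that}\qquad 2\rho^{-1}+\rho^{-2}=1 .
\]
We write $\Pi(\mu,\nu)$ for the couplings of two probability measures. The spaces $\R^S$ and $\R^T$ carry the Euclidean norm. A bijection $\sigma:X\to Y$ is identified with its graph in $X\times Y$ and with its permutation matrix.

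\section{FNGW Distance and Node Matchings}
We first recall the FNGW distance and define its restriction to bijections. We then state the theorems that compare the two. All proofs are in Appendix~\ref{app}.

\begin{definition}[FNGW Distance \cite{yang}]
Fix metric spaces $(\Psi,d_\Psi)$ and $(\Omega,d_\Omega)$. A \emph{graph} $g_X$ consists of a Polish space $X$, a fully supported Borel probability measure $\mu_X$, and bounded continuous maps $\psi_X:X\to\Psi$, $\varphi_X:X^2\to\R$ and $\omega_X:X^2\to\Omega$. As in \cite{zgw}, we merge them into $W_X(x,y)=(\psi_X(x),\varphi_X(x,y),\omega_X(x,y))$ and give $\Psi\times\R\times\Omega$ the pseudometric
\[
d=\big[(1-\alpha-\beta)\,d_\Psi^q+\beta\,d_\R^q+\alpha\,d_\Omega^q\big]^{1/q}.
\]
Then $\GW(g_X,g_Y)$ is the minimum over $\mu\in\Pi(\mu_X,\mu_Y)$ of
\[
\cE(\mu)=\Big(\iint d\big(W_X(x,y),W_Y(u,v)\big)^r\,d\mu(x,u)\,d\mu(y,v)\Big)^{1/p}.
\]
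\end{definition}

\begin{definition}[Matching Cost]
We call $(g_X,g_Y)$ a \emph{uniform pair} if $|X|=|Y|=n<\infty$ and both measures are uniform. Its matching cost, or Fused Network Gromov-Monge cost, is
\[
\GM(g_X,g_Y)=\min_{\sigma:X\to Y\text{ bijective}}\Big(\frac1{n^2}\sum_{x,y\in X}d\big(W_X(x,y),W_Y(\sigma x,\sigma y)\big)^r\Big)^{1/p}.
\]
\end{definition}

Bijections define couplings, so $\GW\le\GM$. Our main result is the converse.

\begin{theorem}[General Features]\label{thm:general}
For every $r\ge1$ there is a constant $C_r$ with
\[
C_r\le 7\,(1+\sqrt2)^r\qquad\text{and}\qquad C_r<3^r
\]
such that, for all $\Psi,\Omega,\alpha,\beta$, all $p,q$ with $pq=r$, and every uniform pair,
\[
\GM(g_X,g_Y)\le C_r^{1/p}\,\GW(g_X,g_Y).
\]
\end{theorem}

\begin{definition}[Euclidean Setting]\label{def:eucl}
We speak of the \emph{Euclidean setting} in each of the following cases: (a) $p=1$ and $\Omega=\R^T$; (b) $q=2$, $\Psi=\R^S$ and $\Omega=\R^T$; (c) $\beta=1$. We put $K_r=2$ for $1\le r<2$, and
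\begin{equation}\label{eq:K}
K_r=\max_{0\le\tau\le1}\ \frac{2^{r-1}(1+\tau^r)^2}{(1-\tau^2)^r+(2\tau)^r}\qquad\text{for }r\ge2 .
\end{equation}
\end{definition}

\begin{theorem}[Euclidean Features]\label{thm:eucl}
In the Euclidean setting, every uniform pair satisfies
\[
\GM(g_X,g_Y)\le K_r^{1/p}\,\GW(g_X,g_Y).
\]
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Suppose that $\beta>0$, or that $\alpha>0$ and $\Omega=\R^T$. For all $p,q$ and $0<K<K_r$, some uniform pair satisfies $\GM>K^{1/p}\,\GW$. If $r>1$ and $\beta>0$, one can take the features constant and $\varphi_X,\varphi_Y$ to be metrics.
\end{theorem}

\begin{remark}[Size of the Constants]
For all $r\ge1$,
\[
\tfrac14\rho^r\le K_r\le\tfrac12(\rho^r+3)<3^r .
\]
This is immediate for $r<2$. For $r\ge2$, the lower bound comes from $\tau=1/\rho$, where $1-\tau^2=2\tau$. The upper bound follows from $(1+\tau^r)^2\le1+3\tau^r$ and $\max(1-\tau^2,2\tau)\ge2/\rho$. Hence the best constant valid for all feature spaces lies in $[4^{-1/p}\rho^q,\,7^{1/p}\rho^q]$ and tends to $\rho^q$ as $p\to\infty$. At $p=\infty$ it drops to $1$, because the support of a doubly stochastic matrix contains a permutation.
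\end{remark}

\begin{example}
For $r=2$ the quotient in \eqref{eq:K} is constantly $2$. For $r>2$, the choice $\tau=0$ gives $K_r\ge2^{r-1}>2$. For $r=4$ the quotient equals $8/(1-4y+20y^2)$ with $y=\tau^2/(1+\tau^4)$. Thus $K_4=10$, whereas $3^4=81$.
\end{example}

\begin{remark}[Scope]
At distance zero, Theorem~\ref{thm:general} gives a bijection that preserves every component of positive weight. For uniform pairs it therefore contains the characterization in \cite[Theorem 2.5]{yang}. It also applies to finite graphs of different sizes with rational node weights, since splitting nodes into copies of equal weight leaves $\GW$ unchanged. For $r\le2$, Theorem~\ref{thm:eucl} is a routine weighted version of \cite[Theorem 6]{bgg}, included for completeness. Its new range is $r>2$.
\end{remark}

\section{Rounding an FNGW Coupling}
Both upper bounds come from turning a coupling into a random bijection. The procedure depends on the feature space.

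\subsection{Rounding with Euclidean Features}
The constant $K_r$ measures how much a moment can shrink when two random vectors are made independent.

\begin{proposition}\label{prop:dec}
Let $(\xi,\eta)$ be a pair of bounded random vectors in a Euclidean space, with any joint law, and let $(\xi',\eta')$ be an independent copy. Then $\E\|\xi-\eta\|^r\le K_r\,\E\|\xi-\eta'\|^r$.
\end{proposition}

Comparisons of this kind were studied by Naor and Oleszkiewicz \cite{no}. For $r\ge2$, their Theorem 1.2 yields the constant $\min(2\cdot3^{r-2},\,4^{r-2}+2^{r-2})$, which grows like $3^r$. The next proposition holds for all graphs, finite or not.

\begin{proposition}\label{prop:mix}
In the Euclidean setting, let $\mu=\sum_iw_i\mu_i$ be a finite convex combination of couplings $\mu_i\in\Pi(\mu_X,\mu_Y)$. Then $\sum_iw_i\,\cE(\mu_i)^p\le K_r\,\cE(\mu)^p$.
\end{proposition}

For a uniform pair, the Birkhoff-von Neumann theorem writes an optimal coupling as a convex combination of couplings given by bijections. Theorem~\ref{thm:eucl} follows at once. For general features, the decomposition has to be chosen with care.

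\begin{example}[A Bad Decomposition]
Let $\alpha=1$ and $X=Y=\mathbb Z/n\mathbb Z$ with $n\ge3$. Let $\Omega=\{a_i,b_i:i\in\mathbb Z/n\mathbb Z\}$ carry the path metric of the graph with edges $a_ib_j$, $i\ne j$. Put $\omega_X(x,y)=a_{x-y}$ and $\omega_Y(u,v)=b_{u-v}$. The product coupling has $\cE^p=1+(3^r-1)/n$. It is the average of the $n$ translations, each of which has $\cE^p=3^r$.
\end{example}

\subsection{Rounding with General Features}
Consider a uniform pair, with $X$ and $Y$ viewed as disjoint sets. We call the elements $e=xu$ of $X\times Y$ \emph{links}, and regard them as edges of a bipartite graph. For nodes $s,t$ on opposite sides, the \emph{block} $b=(s,t)$ is the set of ordered pairs of links $(e,f)$ with $s\in e$ and $t\in f$. The blocks form two \emph{families}, according to whether $s\in X$ or $s\in Y$. Each family partitions the set of ordered pairs of links.

We remove the binary digits of a doubly stochastic matrix one at a time along cycles, a classical technique \cite{gabow,bs}. The cycles are chosen by the following lemma, whose proof uses successive spanning forests as in \cite{ni}.

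\begin{lemma}\label{lem:cycles}
Let $H$ be a set of links in which every node has even degree, and let $m\ge1$ be an integer. There are a set $\cT\subset H$, an endpoint $o(e)$ of each $e\in\cT$, and a random partition of $H$ into simple cycles, such that:
\begin{itemize}
\item each node equals $o(e)$ for at most $m$ links $e\in\cT$;
\item two distinct links of $H\setminus\cT$ lie in the same cycle with probability at most $1/m$.
\end{itemize}
\end{lemma}

\begin{algorithm}[ht]
\caption{Rounding a Coupling to a Bijection}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} integers $0\le h\le J$ and a doubly stochastic $P=P^{(J)}$ with entries in $2^{-J}\mathbb Z$
\FOR{$j=J,J-1,\dots,h+1$}
\STATE Let $H_j$ be the set of links $e$ for which $2^jP^{(j)}_e$ is odd.
\STATE Partition $H_j$ into cycles by Lemma~\ref{lem:cycles}, with $m=m_j:=2^{j-h+2}$.
\STATE On each cycle, pick one of the two alternating sign patterns, uniformly and independently.
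\STATE Obtain $P^{(j-1)}$ by adding $\pm2^{-j}$ to $P^{(j)}$ on $H_j$, according to these signs.
\ENDFOR
\STATE Write $2^hP^{(h)}$ as a sum of $2^h$ permutation matrices.
\STATE {\bfseries Output:} one of these permutations, chosen uniformly
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:round}
Put $k=2^h$ and $\Gamma=\exp(1/4)$. The output $\sigma$ of Algorithm~\ref{alg} satisfies $\E\sigma=P$ and, for all links $e,f$,
\begin{equation}\label{eq:pair}
\Pr[e,f\in\sigma]\le\Gamma\Big(kP_eP_f+\sum_bR_b(e,f)\Big),
\end{equation}
where each $R_b\ge0$ is supported on the block $b$ and
\begin{equation}\label{eq:R}
\sum_fR_b(e,f)\le P_e,\qquad\sum_eR_b(e,f)\le P_f,\qquad\sum_{e,f}R_b(e,f)\le\frac9k .
\end{equation}
\end{proposition}

Increasing $k$ enlarges the first term of \eqref{eq:pair} and lowers the bound on the mass left to each block. Balancing the two effects produces the number $1+\sqrt2$.

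\section{Worst-Case Graphs}
The lower bounds reproduce the extremal case of Proposition~\ref{prop:dec}. For independent Bernoulli variables $\xi,\xi'$ of mean $w\in(0,1)$ and for $\theta\in[0,1]$, let
\[
\Lambda(w,\theta)=\frac{\E|2\xi-\theta|^r}{\E|\xi+\xi'-\theta|^r}.
\]

\begin{example}[Graphs with Loops]\label{ex:loops}
Take $\beta=1$ and $n\ge2$ nodes, with $\varphi_X(x,y)=\mathbf 1_{x=y}$ and $\varphi_Y(u,v)=\theta-\mathbf 1_{u=v}$. The two indicators are equal under a bijection and independent under the product coupling. Hence $\GM^p\ge\Lambda(1/n,\theta)\,\GW^p$. Note that $\Lambda(1/2,1)=2$.
\end{example}

This example needs loops and reaches only $w=1/n$. The next result removes both restrictions. Its proof uses marker nodes, parallel lanes, and weights that depend on a sum of positions. These three devices also appear in \cite[Propositions 5 and 8]{bgg}.

\begin{proposition}\label{prop:lanes}
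Let $r>1$, $\beta=1$, $w\in(0,1)\cap\mathbb Q$, $\theta\in[0,1]$ and $0<K<\Lambda(w,\theta)$. There is a uniform pair in which $\varphi_X,\varphi_Y$ are metrics and $\GM^p>K\,\GW^p$.
\end{proposition}

\section{Conclusion}
For finite graphs with uniform weights, we turned the description of FNGW distance zero into a comparison with node matchings. The constant is exact in the Euclidean setting. Outside that setting, we determined it only up to a factor $28^{1/p}$. The bound $7\rho^r$ is below $3^r$ for $r\ge9$, while for small $r$ our gain is slight: the proof gives $C_1=2.99$. We do not know whether $K_r$ is valid for all metric features.

\appendix
\section{Technical Proofs}\label{app}
Sections~\ref{a:round} and~\ref{a:general} treat general features, Section~\ref{a:eucl} the Euclidean setting, and Sections~\ref{a:lanes} and~\ref{a:lower} the lower bounds. For a uniform pair and a doubly stochastic matrix $P$, we write
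\[
c(xu,yv)=d\big(W_X(x,y),W_Y(u,v)\big),\qquad\cQ(P)=\sum_{e,f}c(e,f)^rP_eP_f .
\]
Thus $n^2\GW^p=\min_P\cQ(P)$ and $n^2\GM^p=\min_\sigma\cQ(\sigma)$.

\subsection{Proof of Proposition~\ref{prop:round}: Analysis of the Rounding Algorithm}\label{a:round}

\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
For $i=1,\dots,m$, let $\cT_i$ be a maximal forest in $H\setminus(\cT_1\cup\dots\cup\cT_{i-1})$, and let $\cT=\bigcup_i\cT_i$. Root every tree of every forest, and let $o(e)$ be the endpoint of $e$ farther from the root. This gives the first property.

By maximality, for $e\in H\setminus\cT$ and each $i$, the set $\cT_i\cup\{e\}$ contains a cycle $Z_i(e)$ through $e$. Color the links of $H\setminus\cT$ independently and uniformly with $1,\dots,m$. Let $V_i$ be the symmetric difference of the cycles $Z_i(e)$ over all $e$ of color $i$. It has even degrees, and consists of the links of color $i$ together with a subset of $\cT_i$. The $V_i$ are therefore disjoint. The remainder $V_0=H\setminus\bigcup_{i\ge1}V_i$ has even degrees and lies in $\cT$. Partition each of $V_0,\dots,V_m$ into simple cycles. Two links outside $\cT$ can share a cycle only if they have the same color.
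\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Suppose that $P^{(j)}$ is doubly stochastic with entries in $2^{-j}\mathbb Z$, where $j\ge1$. The rows and columns of $2^jP^{(j)}$ have even sums, so $H_j$ has even degrees. Moreover $P^{(j)}_e\ge2^{-j}$ on $H_j$. Hence $P^{(j-1)}$ is doubly stochastic with entries in $2^{1-j}\mathbb Z$. The last step is possible by K\H{o}nig's theorem that a regular bipartite multigraph splits into perfect matchings. Every step preserves the mean, so $\E P^{(j)}=\E\sigma=P$.

Let $M_j(e,f)=\E[P^{(j)}_eP^{(j)}_f]$. Let $S_j$ be the set of ordered pairs $(e,f)$, possibly with $e=f$, that lie in the same cycle at step $j$ and have the same sign. Given the cycles, the signs are centered and independent from cycle to cycle. Thus
\[
M_{j-1}(e,f)\le M_j(e,f)+4^{-j}\Pr[(e,f)\in S_j].
\]
Let $\cT$ and $o$ be those used at step $j$. They depend only on $P^{(j)}$. Call a pair in $S_j$ \emph{free} if $e\ne f$ and neither link is in $\cT$. Given $P^{(j)}$, the probability that $(e,f)$ is a free pair is at most $m_j^{-1}\mathbf 1_{e,f\in H_j}\le m_j^{-1}4^jP^{(j)}_eP^{(j)}_f$.

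Assign every other pair of $S_j$ to one of the two blocks $(s,t)$ containing it:
\begin{itemize}
\item if $e\in\cT$, take the block with $s=o(e)$;
\item if $e\notin\cT$ and $f\in\cT$, take the block with $t=o(f)$;
\item if $e=f=xu\notin\cT$, take the block $(x,u)$.
\end{itemize}
Let $R_{b,j}(e,f)$ be $4^{-j}$ times the probability that $(e,f)$ is assigned to $b$ at step $j$. Then, entrywise,
\begin{equation}\label{eq:rec}
M_{j-1}\le(1+1/m_j)M_j+\sum_bR_{b,j}.
\end{equation}

A simple cycle through a node has exactly one link of each sign there. So, in a given block, each $e$ occurs as the first entry of at most one pair of $S_j$, and each $f$ as the second entry of at most one. In particular, at most $2m_j+1$ pairs are assigned to a block. Also $\Pr[e\in H_j]\le2^jP_e$ by Markov's inequality. Therefore
\[
\sum_fR_{b,j}(e,f)\le2^{-j}P_e,\quad\sum_eR_{b,j}(e,f)\le2^{-j}P_f,\quad\sum_{e,f}R_{b,j}(e,f)\le(2m_j+1)4^{-j}.
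\]
Put $R_b=k\sum_{j=h+1}^JR_{b,j}$. Since $\sum_{j>h}2^{-j}=1/k$ and $\sum_{j>h}(2m_j+1)4^{-j}=(8+\frac13)/k^2$, we obtain \eqref{eq:R}. Since $\sum_{j>h}1/m_j=1/4$, iterating \eqref{eq:rec} shows that $kM_h(e,f)$ is at most the right side of \eqref{eq:pair}. Finally, the nonzero entries of $P^{(h)}$ are at least $1/k$, so $\Pr[e,f\in\sigma\mid P^{(h)}]\le kP^{(h)}_eP^{(h)}_f$. Taking expectations proves \eqref{eq:pair}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}: Matching Bound for General Features}\label{a:general}
We must bound $\min_\sigma\cQ(\sigma)$ by a multiple of $\cQ(P)$. Convex combinations of permutations with dyadic coefficients are dense among doubly stochastic matrices. By continuity, we may assume that $P$ has entries in $2^{-J}\mathbb Z$, with $J$ as large as needed. Let $\sigma$ be the output of Algorithm~\ref{alg} and let $N(e,f)=\Pr[e,f\in\sigma]$, so that $\E\cQ(\sigma)=\sum Nc^r$.

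Write $e=xu$ and $f=yv$. In the block $(u,y)$, the point $W_X(x,y)$ depends only on $e$, and $W_Y(u,v)$ only on $f$. In the block $(x,v)$ the roles are exchanged. Hence, if $(e,f)$ and $(e',f')$ lie in one block, the triangle inequality gives
\begin{equation}\label{eq:quad}
c(e,f)\le c(e,f')+c(e',f)+c(e',f').
\end{equation}
Let $\cQ_b$ be the part of the sum $\cQ(P)$ coming from the block $b$. Over each family, the $\cQ_b$ add up to $\cQ(P)$. The theorem follows from the next two lemmas, with $C_r$ the smaller of their constants.

\begin{lemma}[Exponential Rate]\label{lem:rate}
For a suitable $h$ depending only on $r$, we have $\E\cQ(\sigma)\le7\rho^r\cQ(P)$.
\end{lemma}
\begin{proof}
Let $\lambda=\rho^{r-1}$. By \eqref{eq:quad} and convexity with the weights $\rho^{-1},\rho^{-1},\rho^{-2}$,
\[
c(e,f)^r\le\lambda\,c(e,f')^r+\lambda\,c(e',f)^r+\lambda^2c(e',f')^r .
\]
Multiply by $R_b(e,f)P_{e'}P_{f'}$ and sum over $(e,f),(e',f')\in b$. The entries of $P$ at each node sum to $1$, so \eqref{eq:R} gives $\sum R_bc^r\le(2\lambda+9\lambda^2/k)\cQ_b$. Summing over both families and using \eqref{eq:pair}, we get
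\[
\E\cQ(\sigma)\le\Gamma\,(k+4\lambda+18\lambda^2/k)\,\cQ(P).
\]
Choose $k=2^h\in[3\lambda,6\lambda)$. Then $k+18\lambda^2/k\le9\lambda$, and $13\Gamma<16.7<7\rho$ completes the proof.
\end{proof}

\begin{lemma}[Strict Improvement]
For $h=6$, we have $\E\cQ(\sigma)\le(3^r-\varepsilon_r^r)\cQ(P)$, where $\varepsilon_r>0$ depends only on $r$.
\end{lemma}
\begin{proof}
The restriction of $N$ to a block $b=(s,t)$ is a probability measure, whose marginals are the entries of $P$ at $s$ and at $t$. Draw $(e,f)$ from it. Independently, draw $e'$ and $f'$ from the two marginals, and denote expectation by $\E_b$. By \eqref{eq:quad},
\[
\Delta:=c(e,f')+c(e',f)+c(e',f')-c(e,f)\ge0 .
\]
Thus $\E_b[c(e,f)^r+\Delta^r]\le\E_b(c(e,f)+\Delta)^r\le3^r\cQ_b$. Summing over one family gives the known bound $\E\cQ(\sigma)\le3^r\cQ(P)$. We may therefore assume $\cQ(P)>0$, rescale $c$ so that $\cQ(P)=1$, and write $\E\cQ(\sigma)=3^r-\varepsilon^r$ with $\varepsilon\ge0$. Over each family we then have $\sum_b\E_b\Delta^r\le\varepsilon^r$.

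Let $\bar c_b=\E_bc(e',f')$ and $\gamma_b(e',f')=\E_b[\Delta\mid e',f']$. Expanding the conditional expectations gives
\[
c(e',f')-\bar c_b=\gamma_b(e',f')-\tfrac12\E_b[\Delta\mid e']-\tfrac12\E_b[\Delta\mid f'] .
\]
So $c\le\bar c_b+\gamma_b$ on the pairs of $b$ whose links are in the support of $P$, which are the only ones that matter. By Jensen's inequality, over each family,
\[
\sum_b\bar c_b^{\,r}\le1,\qquad\sum_b\sum_{(e,f)\in b}P_eP_f\,\gamma_b(e,f)^r\le\varepsilon^r .
\]

Let $N'(e,f)=\min(N(e,f),\Gamma kP_eP_f)$, so that $N\le N'+\Gamma\sum_bR_b$. The mass of $N'$ on a block is at most $1$. Minkowski's inequality over one family gives
\[
\Big(\sum N'c^r\Big)^{1/r}\le1+(\Gamma k)^{1/r}\varepsilon .
\]
Next, \eqref{eq:quad} gives $c(e,f)\le3\bar c_b+\gamma_b(e,f')+\gamma_b(e',f)+\gamma_b(e',f')$. Apply Minkowski's inequality with the weights $R_b(e,f)P_{e'}P_{f'}$, over both families. By \eqref{eq:R},
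\[
\Big(\sum_b\sum R_bc^r\Big)^{1/r}\le3\cdot2^{1/r}\big((9/k)^{1/r}+\varepsilon\big).
\]
With $k=64$, these estimates yield
\[
3^r-\varepsilon^r\le\big(1+(64\Gamma)^{1/r}\varepsilon\big)^r+2\Gamma\,3^r\big((9/64)^{1/r}+\varepsilon\big)^r .
\]
At $\varepsilon=0$ the right side is less than $1+0.37\cdot3^r<3^r$. By continuity, $\varepsilon\ge\varepsilon_r$ for some $\varepsilon_r>0$ depending only on $r$. For $r=1$ the inequality is linear and gives $\varepsilon>0.01$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:dec} and~\ref{prop:mix}: Matching Bound for Euclidean Features}\label{a:eucl}

\begin{lemma}\label{lem:point}
Let $r\ge2$, $\kappa=2^{r-1}/K_r$ and $\phi(a)=\operatorname{sign}(a)|a|^{r/2}$. For all real $a,b$,
\[
|a+b|^r\ge\kappa\,(\phi(a)-\phi(b))^2+2^r\phi(a)\phi(b).
\]
\end{lemma}
\begin{proof}
Both sides are symmetric, homogeneous of degree $r$, and invariant under $(a,b)\mapsto(-a,-b)$. If $ab\le0$, we may take $a=1$ and $b=-\tau^2$ with $\tau\in[0,1]$. The claim then follows from \eqref{eq:K}.

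If $ab>0$, we may take $a=\exp(t)$ and $b=\exp(-t)$ with $t\ge0$. As $\kappa\le1$, it suffices to show
\[
(2\cosh t)^r-2^r\ge2\cosh(rt)-2 .
\]
Both sides vanish at $t=0$. With $z=b/a\in(0,1]$, the difference of their derivatives is
\[
ra^r\big[(1+z)^{r-1}(1-z)-1+z^r\big].
\]
The bracket is a convex function of $r$ that vanishes at $r=1$ and $r=2$. It is therefore nonnegative for $r\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Let $r\ge2$. For a standard Gaussian vector $Z$, the quantity $\E|\langle Z,a\rangle|^r$ is a fixed multiple of $\|a\|^r$. So it is enough to treat real variables. Put $\zeta=\xi-\eta$ and $\zeta'=\xi'-\eta'$. Then $\zeta+\zeta'=(\xi-\eta')+(\xi'-\eta)$ is a sum of two variables with the same law. By convexity and Lemma~\ref{lem:point},
\[
2^r\E|\xi-\eta'|^r\ge\E|\zeta+\zeta'|^r\ge2\kappa\,\E|\zeta|^r+(2^r-2\kappa)(\E\phi(\zeta))^2\ge\frac{2^r}{K_r}\E|\zeta|^r .
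\]
For $r<2$, reduce to real variables in the same way. The quantity $|a-b|^r$ is a fixed multiple of $\int_0^\infty|\exp(ita)-\exp(itb)|^2\,t^{-1-r}dt$. Apply the case $r=2$ in the plane and integrate in $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Consider first a functional
\[
\mathcal F(\mu)=\iint\|V_X(x,y)-V_Y(u,v)\|^r\,d\mu(x,u)\,d\mu(y,v),
\]
where $V_X,V_Y$ are bounded measurable maps into a Euclidean space. Disintegrate each $\mu_i$ with respect to both marginals, and fix $(u,y)\in Y\times X$. Draw an index $I$ with law $(w_i)$. Given $I$, draw $x\sim\mu_I(\cdot\mid u)$ and $v\sim\mu_I(\cdot\mid y)$ independently. Apply Proposition~\ref{prop:dec} to $\xi=V_X(x,y)$ and $\eta=V_Y(u,v)$, and integrate against $d\mu_Y(u)\,d\mu_X(y)$. On the left, the pair $((x,u),(y,v))$ has law $\sum_iw_i\,\mu_i\otimes\mu_i$. On the right it has law $\sum_{i,i'}w_iw_{i'}\,\mu_i\otimes\mu_{i'}=\mu\otimes\mu$. Hence $\sum_iw_i\mathcal F(\mu_i)\le K_r\mathcal F(\mu)$.

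In cases (b) and (c) of Definition~\ref{def:eucl}, $\cE^p$ has this form, with $V=(\sqrt{1-\alpha-\beta}\,\psi,\sqrt\beta\,\varphi,\sqrt\alpha\,\omega)$ and $V=\varphi$ respectively. In case (a), it is the sum of two such functionals and the node term. The node term is nonnegative and linear in $\mu$, so it satisfies the inequality as well.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lanes}: Construction of Worst-Case Metric Spaces}\label{a:lanes}
Write $w=j/k$ with integers $0<j<k$. We send $j$ units of mass along $k$ parallel lanes. A coupling can give each lane the flow $w$, while a bijection must give each lane an integer flow. The construction has three parameters, chosen large in this order: a frequency $\nu\ge12$, an integer length $m\ge4\nu$, and a scale $L$.

\paragraph{Core nodes.}
Both $X$ and $Y$ contain nodes $(i,l)$ for $1\le i\le k$ and $1\le l\le m-1$. Such a node is in \emph{lane} $i$ and has \emph{level} $\ell=l$. In addition, $X$ has $j$ \emph{sources} of level $0$, and $Y$ has $j$ \emph{sinks} of level $m$. These belong to no lane. For any of these \emph{core nodes} $x$, let $z_0(x)=\ell(x)$. For $1\le i\le k$, let $z_i(x)=\min(\ell(x),m-\ell(x))$ if $x$ is in lane $i$, and $z_i(x)=0$ otherwise. Put
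\[
D_0(x,y)=\max_{0\le i\le k}|z_i(x)-z_i(y)|,\qquad D=\min(D_0,m/\nu).
\]
Within a lane, $D_0$ is the absolute difference of levels. If $x$ is in a lane that does not contain $y$, then $D_0(x,y)\ge\min(\ell(x),m-\ell(x))$.

\paragraph{Distances on the core.}
Fix a nonzero smooth symmetric function $\chi$ with compact support in $U=\{(s,t)\in(\frac13,\frac23)^2:|s-t|>\frac16\}$. Let
\[
G(s,t)=\nu^{-1}\chi(s,t)\sin(\nu(s+t)),\qquad H(s,t)=\chi(s,t)\cos(\nu(s+t)).
\]
For $\vartheta\in\{0,\theta\}$, let $B_\vartheta(x,y)=(mG+\vartheta H)(\ell(x)/m,\ell(y)/m)$ if $x,y$ share a lane, and $B_\vartheta(x,y)=0$ otherwise. Then $B_\vartheta$ is symmetric and vanishes when $D_0(x,y)\le m/6$. There is a constant $C\ge1$, depending only on $\chi$, with
\begin{equation}\label{eq:lip}
|B_\vartheta(x,y)-B_\vartheta(x',y)|\le C\,D(x,x').
\end{equation}
Indeed, as a function of the levels, $B_\vartheta$ has size $O(m/\nu)$ and gradient $O(1)$. This settles the case where $x,x',y$ share a lane. In any other case where the left side is nonzero, one of $x,x'$ lies in the middle third of a lane that does not contain the other. Then $D(x,x')=m/\nu$, and the size bound suffices.

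Let $A_\vartheta=2CD+B_\vartheta$. On the core, we set $\varphi_X=A_\theta$ and $\varphi_Y=A_0$. Taking $x'=y$ in \eqref{eq:lip} gives $A_\vartheta\ge CD$. We check that $A_\vartheta(x,y)\le A_\vartheta(x,x')+A_\vartheta(x',y)$. If $D_0(x,x')$ and $D_0(x',y)$ are both at most $m/\nu$, then $B_\vartheta$ vanishes on all three pairs, and $D$ is a pseudometric. Otherwise, by symmetry, assume $D(x',y)=m/\nu\ge D(x,y)$. Then \eqref{eq:lip} gives
\[
A_\vartheta(x,y)-A_\vartheta(x',y)\le CD(x,x')\le A_\vartheta(x,x').
\]

\paragraph{Markers.}
Fix distinct $\lambda_0,\dots,\lambda_k\in(1,\frac32]$. For each $0\le i\le k$, add $m$ \emph{markers of type} $i$ to both spaces. Distinct markers are at distance $L$. A marker of type $i$ is at distance $\lambda_iL+z_i(x)/\nu$ from a core node $x$. We have $|z_i(x)-z_i(y)|/\nu\le D(x,y)\le A_\vartheta(x,y)$. For large $L$, all the new distances lie in $[L,2L]$ and exceed the core distances. So $\varphi_X$ and $\varphi_Y$ are pseudometrics.

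Consider the limits of $\varphi_X/L$ and $\varphi_Y/L$ as $L\to\infty$. The row of a core node takes the set of values $\{0,\lambda_0,\dots,\lambda_k\}$, and the row of a marker of type $i$ takes the set $\{0,1,\lambda_i\}$. Hence $\cQ(\sigma)\to\infty$ unless $\sigma$ preserves the core and each marker type. Call such a bijection \emph{admissible}. Its cost does not depend on $L$. For large $L$, every optimal bijection is therefore admissible.

Below, $\|\cdot\|_r$ is the norm of $L^r(U)$, and $\xi,\xi'$ are independent Bernoulli variables of mean $w$.

\begin{lemma}[Cost of a Coupling]\label{lem:up}
There are doubly stochastic matrices $P_m$, with cost independent of $L$, and a constant $C'$ independent of $\nu$, such that
\[
\limsup_{m\to\infty}m^{-2}\cQ(P_m)\le k\,\E\|\xi\,\partial_1G+\xi'\partial_2G-\theta H\|_r^r+C'/\nu .
\]
\end{lemma}
\begin{proof}
Let $P_m$ fix every marker. A node $(i,l)$ sends mass $1-w$ to $(i,l)$. If $l<m-1$, it sends mass $w$ to $(i,l+1)$. Each $(i,m-1)$ sends $1/k$ to every sink, and each source sends $1/k$ to every $(i,1)$. This matrix is doubly stochastic and moves core nodes by at most $1$ in $D_0$.

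Pairs of markers cost nothing. Pairs of a marker and a core node cost $O(m^2\nu^{-r})$ in total. There are $O(m^2/\nu)$ core pairs $(x,y)$ with $D_0(x,y)\le m/\nu+2$. For them, the $B$ terms vanish before and after the move, since $m/\nu+4\le m/6$. So each costs at most $(4C)^r$.

For all other core pairs, the $D$ terms cancel. If $x,y$ do not share a lane, the $B$ terms vanish too. If they do, their levels increase by $\xi$ and $\xi'$. For fixed $\nu$, Taylor's formula then gives the discrepancy
\[
(\xi\,\partial_1G+\xi'\partial_2G-\theta H)\big(\ell(x)/m,\ell(y)/m\big)+O(1/m).
\]
Summing its expected $r$-th absolute power over each lane gives a Riemann sum for the stated integral.
\end{proof}

\begin{lemma}[Cost of Bijections]\label{lem:down}
For fixed $\nu$ and any admissible bijections $\sigma_m$,
\[
\liminf_{m\to\infty}m^{-2}\cQ(\sigma_m)\ge k\,\E\|\xi(\partial_1G+\partial_2G)-\theta H\|_r^r .
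\]
\end{lemma}
\begin{proof}
Pass to a subsequence that realizes the lower limit, which we may assume finite, and write $\sigma=\sigma_m$. The markers give
\begin{equation}\label{eq:disp}
\sum_{x\text{ core}}D_0(x,\sigma x)^r\le\nu^rm^{-1}\cQ(\sigma)=O(m).
\end{equation}
Since $r>1$, every core node moves by $O(m^{1/r})=o(m)$. For large $m$, the nodes with level in $[m/6,5m/6]$ therefore stay in their lanes.

For $a\in(\mathbb Z+\frac12)\cap[m/5,4m/5]$, define the flow of lane $i$ across $a$ by
\[
F_i(a)=\sum_{x\text{ in lane }i}\big(\mathbf 1_{\ell(x)<a}-\mathbf 1_{\ell(\sigma x)<a}\big)\in\mathbb Z .
\]
Each level in this range contains one node of lane $i$ and receives exactly one node from lane $i$. So $F_i(a)=F_i$ does not depend on $a$. No source crosses $a$, and $X$ has $j$ more core nodes below $a$ than $Y$ has. Hence $\sum_iF_i=j$.

For $s\in I=(\frac14,\frac34)$, let $\delta_{i,m}(s)=\ell(\sigma x)-\ell(x)$, where $x=(i,\lfloor ms\rfloor)$. By \eqref{eq:disp}, these functions are bounded in $L^r(I)$. Along a further subsequence, they converge weakly to some $\delta_i$ for every $i$. Let $\eta$ be smooth with compact support in $I$, and let $\Theta$ be a primitive of $\eta$. Telescoping over the half-integers crossed by each node gives
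\[
\sum_{x\text{ in lane }i}\big[\Theta(\ell(\sigma x)/m)-\Theta(\ell(x)/m)\big]=F_i\int\eta .
\]
The level displacements are $o(m)$, and their absolute values sum to $O(m)$. By Taylor's formula, the left side is thus $\int\delta_{i,m}\eta+o(1)$. It follows that $F_i$ converges to an integer $f_i$, that $\delta_i=f_i$ almost everywhere, and that $\sum_if_i=j$.

For $(s,t)\in U$, take $x=(i,\lfloor ms\rfloor)$ and $y=(i,\lfloor mt\rfloor)$. For large $m$ we have $D(x,y)=D(\sigma x,\sigma y)=m/\nu$. By Taylor's formula, $\varphi_Y(\sigma x,\sigma y)-\varphi_X(x,y)$ equals
\[
\delta_{i,m}(s)\,\partial_1G+\delta_{i,m}(t)\,\partial_2G-\theta H+o(1)\big(1+|\delta_{i,m}(s)|+|\delta_{i,m}(t)|\big),
\]
uniformly on $U$. This function converges weakly in $L^r(U)$ to $f_i(\partial_1G+\partial_2G)-\theta H$. Put $\Phi(f)=\|f(\partial_1G+\partial_2G)-\theta H\|_r^r$. By weak lower semicontinuity of the norm, $\liminf m^{-2}\cQ(\sigma)\ge\sum_i\Phi(f_i)$. As $\Phi$ is convex, $\Phi(f)\ge(1-f)\Phi(0)+f\Phi(1)$ for every integer $f$. Hence $\sum_i\Phi(f_i)\ge(k-j)\Phi(0)+j\Phi(1)=k\,\E\Phi(\xi)$.
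\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lanes}]
As $\nu\to\infty$, both $\partial_1G-H$ and $\partial_2G-H$ tend to $0$ uniformly, while
\[
\|H\|_r^r\longrightarrow\|\chi\|_r^r\cdot\frac1{2\pi}\int_0^{2\pi}|\cos t|^r\,dt>0 .
\]
So the ratio of the bound in Lemma~\ref{lem:down} to the bound in Lemma~\ref{lem:up} tends to $\Lambda(w,\theta)>K$. Choosing $\nu$, then $m$, then $L$ large, we obtain $\min_\sigma\cQ(\sigma)>K\cQ(P_m)$. Finally, add a small positive constant to all off-diagonal entries of $\varphi_X$ and $\varphi_Y$. They become metrics, and the strict inequality persists by continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Optimality of the Constant}\label{a:lower}
\begin{proof}
Suppose first that $\beta=1$. For $0<\tau\le1$, take $w=\tau^r/(1+\tau^r)$ and $\theta=2\tau^2/(1+\tau^2)$. The variable $\zeta=(1+\tau^2)(\xi-\theta/2)$ equals $1$ with probability $w$, and $-\tau^2$ otherwise. With $\zeta'$ an independent copy,
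\[
\E|\zeta|^r=\tau^r,\qquad\E|\zeta+\zeta'|^r=\frac{2\tau^r\big[(1-\tau^2)^r+(2\tau)^r\big]}{(1+\tau^r)^2}.
\]
Thus $\Lambda(w,\theta)=2^r\E|\zeta|^r/\E|\zeta+\zeta'|^r$ is the quotient in \eqref{eq:K}, which equals $2$ at $\tau=1$. By continuity, for every $K<K_r$ there are a rational $w$ and some $\theta\in[0,1]$ with $\Lambda(w,\theta)>K$. Proposition~\ref{prop:lanes} now settles $r>1$. Example~\ref{ex:loops} with $n=2$ and $\theta=1$, for which $\GM=1$, settles $r=1$.

For any $\beta>0$, use the same $\varphi_X,\varphi_Y$ with constant features. This multiplies both $\GM$ and $\GW$ by $\beta$. If $\alpha>0$ and $\Omega=\R^T$, place these two functions in the first coordinate of $\omega_X,\omega_Y$ instead, and give all other components the same constant values in both graphs. This multiplies both quantities by $\alpha$.
\end{proof}

\end{document}
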